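\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{mdframed}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newmdtheoremenv{theorem}{Theorem}
\newcommand{\qed}{\hfill\ensuremath{\blacksquare}}

\title{A One-Step Proof of the Tight Simulation Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the tight simulation lemma of Lobel and Parr, which determines how far the value of a policy can move when rewards and transitions are perturbed. The existing proof controls the state distributions of the two models at every timestep and then sums the resulting errors. We instead add the reward that a policy misses in one model to the reward that it collects in the other. Both quantities are non-negative, and one application of the Bellman equation bounds their sum from below with the optimal constant. The same step gives the finite-horizon and hierarchical versions of the bound.
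\end{abstract}

\section{Introduction}

A policy evaluated in an inaccurate model receives an inaccurate value. The simulation lemma \citep{kearns2002near} bounds this error in terms of the errors in the model's rewards and transitions. Its usual proof is a brief Bellman recursion, but the resulting bound can exceed the whole range of possible values. \citet{lobel2024optimal} found the exact worst case. To do so they set the value recursion aside and followed the two state distributions forward in time.

We show that the exact worst case also follows from a brief Bellman recursion. The idea is to bound a sum of two non-negative value functions from below, where the usual proof bounds a difference from above. Probability mass on which the models disagree can then be discarded. The argument consists of one identity and two inequalities, and needs no preliminary lemma. We give the proof, verify tightness, and then apply the same step to hierarchical abstraction.

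\section{Background and Related Work}

A Markov Decision Process (MDP) is a tuple $\M=(\S,\A,R,T,\gamma)$ with states $\S$, actions $\A$, rewards $R(s,a)\in[0,1]$, transition probabilities $T(s'|s,a)$, and discount $\gamma\in[0,1)$. A policy $\pi$ chooses action $a$ in state $s$ with probability $\pi(a|s)$. The following lines of work are closest to our argument.

\paragraph{The Tight Bound}
Theorem~\ref{thm:main}, the example attaining it, and the two variants in our appendices are due to \citet{lobel2024optimal}. Our contribution is the proof of the upper bounds. Theirs, which is the only published proof we know, is built on the \emph{overlap} $\sum_i\min(p_i,\hat p_i)$ of two distributions, a tool they also trace to \citet{jiang2016structural}. They show by induction that the overlap of the time-$t$ state distributions decays at most geometrically. They then split the reward error at each time into three terms, bound these, and sum over time. We keep their use of overlap, but need it only for a single transition.

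\paragraph{Perturbed Markov Chains}
Geometric bounds on overlap were known earlier for whole trajectories. \citet{abate2014effect} prove one by a sequence of maximal couplings. Their construction could replace the induction of Lobel and Parr, but one would still establish a multi-step estimate and then convert it to a statement about value. Closer to our recursion is the proof of Theorem~4 of \citet{bian2017relationship}, which concerns finite-horizon trace probabilities of approximately bisimilar states. Its induction step matches the mass of two transitions and applies the induction hypothesis only to the matched part.

\paragraph{Hypothesis Testing}
Our central inequality is that $\sum_i(p_if_i+\hat p_ig_i)\ge m\sum_i\min(p_i,\hat p_i)$ whenever $f,g\ge0$ and $f+g\ge m$. It holds term by term, and is the elementary step in Le Cam's two-point method \citep[see][]{yu1997assouad}. There $f$ and $g$ are the losses of a decision rule under two hypotheses. Here they are value functions, and the Bellman equation returns a lower bound on the same number $m$.

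\section{Main Result}

Let $\M=(\S,\A,R,T,\gamma)$ and $\hat\M=(\S,\A,\hat R,\hat T,\gamma)$ be two MDPs. We use the notation of \citet{lobel2024optimal}, and like them write expectations as sums over states. A policy $\pi$ induces a transition matrix, a reward vector, and a value vector in $\M$:
\[
P^\pi_{s,s'}=\sum_a\pi(a|s)\,T(s'|s,a),\qquad
R^\pi_s=\sum_a\pi(a|s)\,R(s,a),\qquad
V^\pi=\sum_{t=0}^\infty\gamma^t(P^\pi)^tR^\pi .
\]
Hats denote the same objects in $\hat\M$, and $P^\pi_s$ is row $s$ of $P^\pi$. The two MDPs are assumed to be close in the following sense:
\begin{equation}
\forall s,\pi:\qquad
\lVert P^\pi_s-\hat P^\pi_s\rVert_1\le\epsilon_T,\qquad
|R^\pi_s-\hat R^\pi_s|\le\epsilon_R .
\label{eq:conditions}
\end{equation}
These distances never exceed $2$ and $1$ respectively, so the range of interest is $\epsilon_T\in[0,2]$ and $\epsilon_R\in[0,1]$. We use two facts about values, both immediate from the definition and true in either MDP:
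\begin{equation}
0\le V^\pi_s\le\frac1{1-\gamma},\qquad\qquad V^\pi=R^\pi+\gamma P^\pi V^\pi .
\label{eq:bellman}
\end{equation}

\subsection{Original Simulation Lemma}

For comparison only, we recall the standard argument \citep{jiang2018notes}. It subtracts the two Bellman equations to show that $D=\lVert V^\pi-\hat V^\pi\rVert_\infty$ satisfies
\begin{equation}
D\;\le\;\epsilon_R+\frac{\gamma\epsilon_T}{2(1-\gamma)}+\gamma D .
\label{eq:old}
\end{equation}
The middle term charges a mass $\epsilon_T/2$ of misplaced probability the largest possible value error. The last term charges $D$ to all of the mass, including the part that has already been paid for. The proof below avoids this second charge.

\subsection{A One-Step Bound on Value Error}
\label{sec:proof}

\begin{theorem}[Lobel and Parr, 2024]
\label{thm:main}
If $\M$ and $\hat\M$ satisfy Equation~\ref{eq:conditions}, then
\begin{equation}
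\forall s,\pi:\qquad
|V^\pi_s-\hat V^\pi_s|\;\le\;\frac1{1-\gamma}-\frac{1-\epsilon_R}{1-\gamma(1-\epsilon_T/2)} .
\label{eq:main}
\end{equation}
For every $\gamma\in[0,1)$, $\epsilon_T\in[0,2]$ and $\epsilon_R\in[0,1]$, some such pair of MDPs attains equality.
\end{theorem}

\noindent\textbf{Proof: }
Fix $\pi$ and drop it from the notation. Let $U_s=\frac1{1-\gamma}-V_s$ be the discounted reward that the policy \emph{misses} in $\M$. By Equation~\ref{eq:bellman}, $U\ge0$ and $U=\mathbf 1-R+\gamma PU$. Let
\[
m=\inf_s\,(U_s+\hat V_s),
\]
which is finite and non-negative. Adding the Bellman equations of $U$ and $\hat V$ gives, for every $s$,
\begin{align}
U_s+\hat V_s
\quad&=\quad 1-R_s+\hat R_s+\gamma\sum_{s'}\bigl(P_{s,s'}U_{s'}+\hat P_{s,s'}\hat V_{s'}\bigr)\nonumber\\
&\ge\quad 1-\epsilon_R+\gamma m\sum_{s'}\min(P_{s,s'},\hat P_{s,s'})\nonumber\\
&\ge\quad 1-\epsilon_R+\gamma m\,(1-\epsilon_T/2).
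\label{eq:step}
\end{align}
The second line lowers both probabilities to their minimum, which is allowed because $U,\hat V\ge0$, and then uses $U_{s'}+\hat V_{s'}\ge m$. The third line sums $\min(a,b)=\frac12(a+b-|a-b|)$ over $s'$ and uses Equation~\ref{eq:conditions}. Taking the infimum over $s$ and solving for $m$,
\[
m\;\ge\;\frac{1-\epsilon_R}{1-\gamma(1-\epsilon_T/2)} .
\]
Since $V_s-\hat V_s=\frac1{1-\gamma}-(U_s+\hat V_s)\le\frac1{1-\gamma}-m$, this is the required bound on $V_s-\hat V_s$. Exchanging $\M$ and $\hat\M$ gives the same bound on $\hat V_s-V_s$. Equality is checked in Section~\ref{sec:tight}. \qed

\medskip
We add three remarks.
\begin{itemize}
\item In terms of $D=\sup_s(V_s-\hat V_s)=\frac1{1-\gamma}-m$, our recursion is exactly Equation~\ref{eq:old} with the last term $\gamma D$ replaced by $\gamma(1-\epsilon_T/2)D$. The second charge is therefore the only loss in the standard argument.
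\item The state space need not be discrete. On a general measurable space, read $P_{s,s'}$ and $\hat P_{s,s'}$ as densities with respect to the measure $P_s+\hat P_s$, and read the sums as integrals against it. The state $s$ is fixed throughout Equation~\ref{eq:step}, so nothing else changes.
\item The undiscounted finite-horizon bound follows from the same step, as shown in Appendix~\ref{app:finite}.
\end{itemize}

\subsection{Proof of Tightness}
\label{sec:tight}

We use the example of \citet{lobel2024optimal}, which has one action and two states:
\[
P=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
R=\begin{pmatrix}1\\0\end{pmatrix},\qquad\quad
\hat P=\begin{pmatrix}1-\epsilon_T/2&\epsilon_T/2\\0&1\end{pmatrix},\quad
\hat R=\begin{pmatrix}1-\epsilon_R\\0\end{pmatrix}.
\]
For $\epsilon_T\in[0,2]$ and $\epsilon_R\in[0,1]$ these are valid MDPs satisfying Equation~\ref{eq:conditions}. The second state has value $0$ in both. At the first state, $V_1=1+\gamma V_1$ and $\hat V_1=1-\epsilon_R+\gamma(1-\epsilon_T/2)\hat V_1$. Thus $V_1$ and $\hat V_1$ are the two fractions in Equation~\ref{eq:main}, and equality holds. \qed

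\subsection{Application to Hierarchy}
\label{sec:hierarchy}

\citet{lobel2024optimal} also compare two policies over the $\phi$-relative options of \citet{abel2020value}, with $\S$ finite. Each policy has a multi-time model \citep{sutton1999between}, in which the discount is part of the transition matrix:
\[
V=R+PV,\qquad \hat V=\hat R+\hat P\hat V .
\]
Here $P$ and $\hat P$ are non-negative, have zero diagonal, and have row sums at most $\gamma$. All values lie in $[0,R_{MAX}/(1-\gamma)]$. The assumptions are now entrywise: $|P_{s,s'}-\hat P_{s,s'}|\le\epsilon_T$ and $|R_s-\hat R_s|\le\epsilon_R$. Their bound is
\begin{equation}
|V_s-\hat V_s|\;\le\;\frac{R_{MAX}}{1-\gamma}-\frac{R_{MAX}-\epsilon_R}{1-\gamma+(|\S|-1)\epsilon_T}.
\label{eq:hierarchy}
\end{equation}
They obtain it by adding an absorbing state to make the row sums equal and then repeating their multi-step argument. Our step applies to the matrices as they are, as Appendix~\ref{app:hierarchy} shows.

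\section{Conclusion}

The tight simulation lemma can be proved as briefly as the loose one. Once the value error is expressed through reward missed in one model and reward collected in the other, a single Bellman step gives the optimal constant. No time-$t$ distributions are compared, and no induction or coupling is needed. Treatments of model error can therefore prove the bound of Lobel and Parr in the space they now give to the original lemma.

\begin{thebibliography}{9}

\bibitem[Abate et~al.(2014)]{abate2014effect}
Alessandro Abate, Frank Redig, and Ilya Tkachev.
On the effect of perturbation of conditional probabilities in total variation.
\emph{Statistics \& Probability Letters}, 2014. arXiv:1311.3066.

\bibitem[Abel et~al.(2020)]{abel2020value}
David Abel, Nate Umbanhowar, Khimya Khetarpal, Dilip Arumugam, Doina Precup, and Michael Littman.
Value preserving state-action abstractions.
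In \emph{International Conference on Artificial Intelligence and Statistics}, 2020.

\bibitem[Bian and Abate(2017)]{bian2017relationship}
Gaoang Bian and Alessandro Abate.
On the relationship between bisimulation and trace equivalence in an approximate probabilistic context.
In \emph{Foundations of Software Science and Computation Structures}, 2017. Extended version: arXiv:1701.04547.

\bibitem[Jiang(2018)]{jiang2018notes}
Nan Jiang.
Notes on tabular methods. Lecture notes, 2018.

\bibitem[Jiang et~al.(2016)]{jiang2016structural}
Nan Jiang, Satinder Singh, and Ambuj Tewari.
On structural properties of MDPs that bound loss due to shallow planning.
In \emph{International Joint Conference on Artificial Intelligence}, 2016.

\bibitem[Kearns and Singh(2002)]{kearns2002near}
Michael Kearns and Satinder Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

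\bibitem[Lobel and Parr(2024)]{lobel2024optimal}
Sam Lobel and Ronald Parr.
An optimal tightness bound for the simulation lemma.
\emph{Reinforcement Learning Journal}, 2024. arXiv:2406.16249.

\bibitem[Sutton et~al.(1999)]{sutton1999between}
Richard Sutton, Doina Precup, and Satinder Singh.
Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning.
\emph{Artificial Intelligence}, 112:181--211, 1999.

\bibitem[Yu(1997)]{yu1997assouad}
Bin Yu.
Assouad, Fano, and Le Cam.
In \emph{Festschrift for Lucien Le Cam}, pages 423--435. Springer, 1997.

\end{thebibliography}

\appendix

\section{Application to the Finite-Horizon Setting}
\label{app:finite}

Consider $H$ undiscounted steps under a policy $(\pi_0,\dots,\pi_{H-1})$, and assume Equation~\ref{eq:conditions} with $\epsilon_T\le2$. The values from step $h$ satisfy $V_h=R^{\pi_h}+P^{\pi_h}V_{h+1}$ with $V_H=0$, and likewise in $\hat\M$. The missed reward $U_{h,s}=H-h-V_{h,s}$ is non-negative and satisfies $U_h=\mathbf 1-R^{\pi_h}+P^{\pi_h}U_{h+1}$. With $m_h=\inf_s(U_{h,s}+\hat V_{h,s})$, the three lines of Equation~\ref{eq:step} give
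\[
m_h\;\ge\;1-\epsilon_R+(1-\epsilon_T/2)\,m_{h+1},\qquad m_H=0 .
\]
We unroll this recursion, use $V_{0,s}-\hat V_{0,s}\le H-m_0$, and exchange the two MDPs to obtain
\[
|V_{0,s}-\hat V_{0,s}|\;\le\;H-(1-\epsilon_R)\sum_{t=0}^{H-1}(1-\epsilon_T/2)^t .
\]
This is the finite-horizon bound of \citet{lobel2024optimal}. \qed

\section{Proof of Hierarchy Bound}
\label{app:hierarchy}

In the setting of Section~\ref{sec:hierarchy}, write $B=R_{MAX}/(1-\gamma)$, $\eta=(|\S|-1)\epsilon_T$, and $\rho_s=\sum_{s'}P_{s,s'}\le\gamma$. Let $U_s=B-V_s\ge0$ and $m=\min_s(U_s+\hat V_s)\ge0$. As in Section~\ref{sec:proof}, Equation~\ref{eq:hierarchy} follows once we show that
\[
m\;\ge\;\frac{R_{MAX}-\epsilon_R}{1-\gamma+\eta}.
\]
The right side is at most $B$, so we may assume $m\le B$.

The Bellman equation for $U$ is now $U_s=(1-\rho_s)B-R_s+\sum_{s'}P_{s,s'}U_{s'}$. The rows $P_s$ and $\hat P_s$ agree on the diagonal and differ by at most $\epsilon_T$ in each other entry, so $\sum_{s'}\min(P_{s,s'},\hat P_{s,s'})\ge\rho_s-\eta$. The step in Equation~\ref{eq:step} therefore gives
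\begin{align*}
U_s+\hat V_s
\quad&\ge\quad(1-\rho_s)B-\epsilon_R+(\rho_s-\eta)\,m\\
&=\quad R_{MAX}-\epsilon_R+(\gamma-\eta)\,m+(\gamma-\rho_s)(B-m).
\end{align*}
The last product is non-negative. Dropping it, minimizing over $s$, and solving for $m$ proves the claim. \qed

\end{document}
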